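# Dynamic Recommendations with a Fixed Display Limit: Nearly Tight $\sqrt{\log T}$ Bounds for Planning and for Price Foresight

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system that plans for revenue must ration its suggestions, because each one wears down the user's interest in similar items. Lu, Chen, Li and Lakshmanan formalized this task, over a horizon of $T$ days, as the problem RevMax. For every fixed display limit we determine two basic limits of their model, up to powers of $\log\log T$.

The first is computational. We give a randomized polynomial-time $O(\sqrt{\log T}\log\log T)$-approximation for RevMax with arbitrary hard capacities. We also prove that approximation within a factor $\Omega(\sqrt{\log T/\log\log T})$ is NP-hard.

The second is informational. Suppose that prices are independent across days with known distributions, and that each item may be shown to a constant fraction of the users. Compare a seller who knows all prices in advance with one who learns them day by day, both with unlimited computation. The worst-case ratio of their revenues lies between $\Omega(\sqrt{\log T/\log\log T})$ and $O(\sqrt{\log T}(\log\log T)^3)$.

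## 1. Introduction

An online store has a few recommendation slots per customer per day, and its prices keep changing. Showing a product today may bring a sale. It may also spoil a better sale later, since the customer can buy a substitute or tire of the whole category. Lu et al. [1] combined these effects with display limits and item capacities in one optimization problem, RevMax. Their model of saturation has a long memory: a recommendation made $d$ days ago still counts with weight $1/d$. Each item also has its own sensitivity to this memory.

Their work raises two questions. The first is *how much of the optimal revenue an efficient planner can secure*. They proved NP-hardness, proposed an approximation for a relaxation without hard capacities, and used heuristics for RevMax itself. The second is *how much it is worth to know future prices*. This knowledge motivates their model, and they measured its value experimentally.

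For a fixed display limit, both questions have the answer $(\log T)^{1/2\pm o(1)}$, the second under the assumptions below. Writing $k$ for the display limit, our contributions are as follows.

- For every fixed $k$, RevMax is NP-hard to approximate within $\Omega(\sqrt{\log T/\log\log T})$. This holds even with one item class, unit capacities and prices that never change (Theorem 1, §3).
- RevMax has a randomized polynomial-time $O(k\sqrt{\log T}\log\log T)$-approximation. The ratio does not depend on the numbers of users and items, the capacities, the prices or the saturation factors (Theorem 2, §4).
- Suppose that prices are independent across days with known finite distributions, and that every capacity is at least a constant fraction of the number of users. Then some online policy is within $O(k\sqrt{\log T}(\log\log T)^3)$ of a clairvoyant seller. A loss of $\Omega(\sqrt{\log T/\log\log T})$ is unavoidable, even with one user (Theorem 3, §5).

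The square root comes from a trade-off. Sensitivities fall into $O(\log T)$ scales, and each scale alone is easy to handle. Our main structural result, Lemma 2, splits a fractional strategy into two parts, for any parameter $K$. One part can be used at all scales simultaneously, at a loss of about $K$. The other is so thinly spread that any one scale of it can be amplified $K$ times, for a loss of about $(\log T)/K$.

## 2. Background and Related Work

The closest work is [1], whose model we use unchanged. Its approximation argument for the relaxed problem rests on submodularity of the revenue function. That property fails (Example 1), and we do not use it. The function is fractionally subadditive, but Feige's constant-factor allocation algorithm for such functions [2] needs demand oracles. We know of no published approximation bound for RevMax in terms of its horizon.

Other models of fatigue let rewards depend on the time since the last exposure [3], or on an exponentially discounted history [4, 5]. They do not combine long memory, unequal sensitivities and capacities shared among users.

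Comparisons of online and clairvoyant decisions are known as prophet inequalities. Rubinstein [6] gave a bound of order $\log^2 n$ for $n$ independent values under any downward-closed constraint. For packing intervals of length at most $T$, the ratio is $\Theta(\log T/\log\log T)$, by Im and Wang [7] and Chawla, Miller and Teng [8]. Our online lower bound adapts their nested intervals, and a heavy/light split of a different kind appears in [8]. Saturation, unlike interval overlap, accumulates over all distances. In this it resembles wireless interference, whose online version is studied in [9].

We borrow several tools. The reduction starts from the Label Cover theorem of Dinur and Steurer [10]. It uses hashing in the role of Feige's partition systems [11], and symmetric users in the spirit of Khot et al. [12]. Lemma 3 relies on the idea that polynomially decaying sums have logarithmic-size summaries [13, 14]. Lemma 4 adapts the anti-feasibility argument of Halldórsson and Mitra [15]. The final rounding steps are standard contention resolution [16, 17]. Apart from the Label Cover theorem, we prove everything that we use.

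## 3. Revenue Maximization

### 3.1 Problem Setting and Definition

An instance has users $U$, items $I$ partitioned into classes, days $[T]$ and a display limit $k$. Item $i$ has a capacity $c_i\ge1$, a saturation factor $\beta_i\in[0,1]$ and prices $p(i,t)\ge0$. Each triple $e=(u,i,t)$ has an adoption probability $q_e$. These data are listed explicitly. We assume $T\ge16$, and $\log$ has base two.

For $e=(u,i,t)$ put $t_e=t$ and $\beta_e=\beta_i$. The *weight* of $e$ is $w_e=p(i,t)q_e$. A *market* consists of all triples with a given user and a given item class. We write $f\sim e$ if $f$ and $e$ lie in the same market.

**Definition 1 (Revenue [1]).** For a set $S$ of triples, with the convention $0^0=1$,

$$M_S(e)=\sum_{\substack{f\in S,\ f\sim e\\ t_f<t_e}}\frac1{t_e-t_f},\qquad \mathrm{Rev}(S)=\sum_{e\in S}w_e\,\beta_e^{M_S(e)}\prod_{\substack{f\in S\setminus\{e\},\ f\sim e\\ t_f\le t_e}}(1-q_f).\tag{1}$$

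A strategy $S$ is *valid* if each user gets at most $k$ triples per day, and each item $i$ is shown to at most $c_i$ distinct users.

**Problem 1 (RevMax).** Find a valid strategy of maximum revenue. We denote this revenue by OPT.

**Example 1 (Failure of Submodularity).** Let $e_1,e_2,e_3$ lie in one market on days $1,2,3$. Take $\beta=1$, adoption probabilities $1/2$ and prices $0,0,1$. Adding $e_2$ to $\{e_3\}$ changes the revenue by $-1/4$. Adding it to $\{e_1,e_3\}$ changes the revenue by $-1/8$. This contradicts Theorem 2 of [1].

What does hold is that deleting triples never lowers the remaining terms of (1). This lets us replace revenue by weight. Call $S$ *lean* if:

- it has at most one triple per user and day;
- $M_S(e)\ln(1/\beta_e)\le1$ for all $e\in S$, where $0\cdot\infty=0$;
- its adoption probabilities sum to at most $2$ in each market.

**Lemma 1.** *Every valid strategy $S$ has a lean subset of weight at least $\mathrm{Rev}(S)/(6k)$.*

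*Proof.* Split $S$ into $k$ parts, each with at most one triple per user and day. Some part $S'$ has revenue at least $\mathrm{Rev}(S)/k$. For $e\in S'$ let

$$D_e=M_{S'}(e)\ln(1/\beta_e)+\sum_{f\in S',\,f\sim e,\,t_f<t_e}q_f .$$

The term of $e$ in $\mathrm{Rev}(S')$ is at most $w_e\exp(-D_e)$.

Draw $\theta$ uniformly from $[0,1]$, and sample each triple of $S'$ independently with probability $\theta$. Keep a sampled triple if its value of $D_e$, recomputed in the sample, is at most $1$. If $D_e<\infty$, Markov's inequality shows that $e$ is kept with probability at least

$$\int_0^1\theta(1-\theta D_e)^+\,d\theta\ \ge\ \frac1{6\max(1,D_e)^2}\ \ge\ \frac{\exp(-D_e)}6 .$$

So the kept set has expected weight at least $\mathrm{Rev}(S')/6$. It is always lean. For the third condition, consider the last kept triple of each market. ∎

### 3.2 Hardness of Revenue Maximization

A Label Cover instance is a bipartite multigraph $(A,B,E)$ with an alphabet $\mathbb Z_m$ and a partial map $\pi_{vb}:\mathbb Z_m\to\mathbb Z_m$ on each edge $vb$. A labeling $\psi$ satisfies $vb$ if $\pi_{vb}(\psi(v))=\psi(b)$. We use the following case of [10, Corollary 1.4].

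> For instances with size and alphabet size at most $n$, it is NP-hard to distinguish those in which some labeling satisfies all edges from those in which every labeling satisfies at most a $(\log n)^{-2}$ fraction.

**Theorem 1.** *For every fixed display limit $k$ there is $c>0$ such that approximating RevMax within $c\sqrt{\log T/\log\log T}$ is NP-hard. This holds even with one class, unit capacities and time-invariant prices.*

*Proof.* Take a Label Cover instance with $n$ large. Set

$$T=n^8,\qquad G=\lceil2(1+\ln T)\rceil,\qquad R=\lceil\log n\rceil^4 .$$

Let $K$ be the largest power of two with $R^{K^2}\le n$, and put $r=K^2$ and $\Delta=nGR^r$. Then $K=\Theta(\sqrt{\log T/\log\log T})$ and $r\le\log n$. Let $\mathcal H$ be a family of at most $4n^2$ functions $\mathbb Z_m\to[K]$ with uniform, pairwise independent values. Truncated affine maps over a binary field give such a family.

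The users are the elements of $\mathbb Z_m$. For $v\in A$, $a\in\mathbb Z_m$ and $j\in[r]$ there is an item $(v,a,j)$, said to be in *row* $j$. It has capacity $1$, price $T/(nR^j)$ and saturation factor $2^{-R^{r-j}}$. All items form one class.

For each $b\in B$ and $h\in\mathcal H$, create $\deg(b)$ *gadgets* of type $(b,h)$. A gadget consists of *cells* $(\tau,j)\in[K]\times[r]$ in lexicographic order, each $\Delta$ days long. Place the gadgets one after another, with $\Delta^2$ empty days after each. This takes at most $8n^3\Delta^2\le T$ days.

Let $s_j=GR^{r-j}$. Days $s_j,2s_j,\dots,\Delta$ of cell $(\tau,j)$ are its $nR^j$ *slots*. Distribute them as evenly as possible among the edges at $b$, so that each edge gets at most a $2/\deg(b)$ fraction. In a slot of edge $vb$, user $u$ has adoption probability $1/T$ for item $(v,a,j)$ if

$$h(\pi_{vb}(a+u))=\tau .$$

All other adoption probabilities are zero, and we ignore those triples. A triple in row $j$ has weight $1/(nR^j)$. Hence a cell with one triple in each slot has weight $1$.

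CLAIM. *Averaged over users and gadgets, the optimal revenue is at least $K^2/6$ in the satisfiable case, and at most $42kK$ in the other case.*

**Satisfiable case.** Let $\psi$ satisfy all edges. Reserve the items $(v,\psi(v)-u,j)$ for user $u$, which respects the capacities. In a gadget of type $(b,h)$, these items let her fill every slot of the $r$ cells $(h(\psi(b)),j)$.

Consider a filled slot in row $j$. Its $i$-th predecessor in the gadget is at least $is_j$ days earlier. The $i$-th previous gadget is at least $i\Delta^2$ days earlier and holds at most $\Delta$ of her recommendations. The memory is therefore at most

$$(1+\ln T)(1/s_j+1/\Delta)\le G/s_j .$$

So saturation leaves a factor of at least $1/2$. Competition leaves at least $(1-1/T)^{T-1}\ge1/3$. Each user thus yields at least $r/6$ per gadget.

**Unsatisfiable case.** By Lemma 1, it suffices to show that a valid lean strategy has average weight at most $7K$.

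Fix a user $u$ and a gadget of type $(b,h)$. By leanness, her last row-$j$ triple in the gadget has at most

$$\frac{Kr\Delta}{R^{r-j}\ln2}\le2KrGnR^j$$

predecessors there. Those in rows above $j$ weigh at most $2KrG/R$ in total. Delete them, simultaneously for all $j$. This removes weight at most $2Kr^2G/R\le1$.

The rows of the remaining triples are nondecreasing in time. Thus the occupied cells form a chain in both coordinates. A step of the chain within a row increases $\tau$. So, apart from one cell per row, at most $K-1$ cells are occupied.

Define the lists

$$\mathcal L_j(v)=\{a+u:\ (v,a,j)\text{ is ever shown to }u\}.$$

Let $\mathrm{cov}(\tau,j)$ be the fraction of edges $vb$ at $b$ with $\tau\in h(\pi_{vb}(\mathcal L_j(v)))$. Cell $(\tau,j)$ has weight at most $\min\{1,2\,\mathrm{cov}(\tau,j)\}$. The original weight in the gadget is therefore at most

$$K+2\sum_{j=1}^r\max_\tau\mathrm{cov}(\tau,j).$$

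It remains to prove, for each $j$, that $\max_\tau\mathrm{cov}(\tau,j)$ has average at most $3/K$. Here $u$ and $h$ are uniform, and $b$ is drawn in proportion to its degree.

Capacities are $1$, so $\mathbb E_u|\mathcal L_j(v)|\le1$ for every $v$. Lists longer than $K$ thus contribute at most $1/K$ on average. Replace them by empty lists.

For fixed $u$ and $b$, let $\phi_\alpha$ be the fraction of edges $vb$ with $\alpha\in\pi_{vb}(\mathcal L_j(v))$. The sum $\Phi=\sum_\alpha\phi_\alpha$ satisfies $\Phi\le K$ and $\mathbb E\,\Phi\le1$. We have $\mathrm{cov}(\tau,j)\le Z_\tau:=\sum_{\alpha:h(\alpha)=\tau}\phi_\alpha$. Pairwise independence gives

$$\mathbb E_h\max_\tau Z_\tau\le\frac\Phi K+\Big(\sum_\tau\operatorname{Var}Z_\tau\Big)^{1/2}\le\frac\Phi K+\Big(\sum_\alpha\phi_\alpha^2\Big)^{1/2}\le\frac\Phi K+\big(K\max_\alpha\phi_\alpha\big)^{1/2}.$$

For fixed $u$, label each $b$ by a maximizer of $\phi_\alpha$, and each $v$ by a random member of its list. In expectation this satisfies at least an $\mathbb E_b[\max_\alpha\phi_\alpha]/K$ fraction of the edges. Hence

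$$\mathbb E_b\max_\alpha\phi_\alpha\le K(\log n)^{-2}\le K^{-3}.$$

By Jensen's inequality, $\max_\tau Z_\tau$ has average at most $2/K$. This proves the claim, which gives a gap of $K/(252k)$. ∎

## 4. Theoretical Analysis & Approximation Algorithm

The bound of Theorem 1 can nearly be attained.

**Theorem 2.** *There is a randomized polynomial-time algorithm that, on every RevMax instance, outputs a valid strategy of expected revenue*

$$\Omega\!\left(\frac{\mathrm{OPT}}{k\sqrt{\log T}\,\log\log T}\right).$$

We first analyze saturation within one market. We then build a linear relaxation and round it.

### 4.1 Structure of Saturation

Give each item a *level* $\lambda_i$, which is a power of two satisfying

$$256\lambda_i\le\min\{T,\max\{1/T,\ln(1/\beta_i)\}\}\le1024\lambda_i .$$

Triples inherit the level of their item. Put

$$\ell=\lceil2\log T\rceil+11,\qquad \Lambda=\sum_{h=0}^{\ell}\frac1{h+1}=\Theta(\log\log T).$$

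There are at most $\ell$ levels, and each satisfies $2^\ell\lambda>T$.

For $f\sim e$ with $t_f<t_e$, define

$$a(f,e)=\min\{1,\lambda_e/(t_e-t_f)\},\qquad \bar a(f,e)=a(f,e)+q_f .$$

Both are zero for all other pairs. For the pairs above, $\beta_e^{1/(t_e-t_f)}\ge1-1024\,a(f,e)$. So if $S$ has at most one triple per user and day, the term of $e$ in (1) is at least

$$w_e\Big(1-1024\sum_{f\in S}\bar a(f,e)\Big).\tag{2}$$

The rest of this subsection concerns one market. It applies to any finite set of *elements* that have days and levels.

A set $S$ is *calm* if it has at most one element per day and $\lambda_eM_S(e)\le1$ for all $e\in S$. Lean sets are calm, and in fact satisfy $\lambda_eM_S(e)\le1/256$. A *template* is a random calm set $S$, with marginals $x_e=\Pr[e\in S]$. The *mass* of a set $F$ is $x(F)=\sum_{f\in F}x_f$. The *harm* of $F$ to $e$ is $\sum_{f\in F}x_fa(f,e)$.

Every template satisfies, for each level $\lambda$ and each real $t$,

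$$\sum_{f:\ \lambda_f=\lambda,\ t_f<t}x_f\min\Big\{1,\frac\lambda{t-t_f}\Big\}\le2.\tag{3}$$

Indeed, in a calm set the last such element $g$ contributes at most $1$, and the others contribute at most $\lambda M_S(g)\le1$.

Now take an interval $[s,s+2^h\lambda]$ with $h\ge0$, and integrate (3) over $t\in[s,s+2^{h+1}\lambda]$. Each level-$\lambda$ element $f$ of the interval contributes at least $x_f\lambda(1+h\ln2)$. Therefore

$$\text{level }\lambda\text{ has mass at most }\frac{6\cdot2^h}{h+1}\text{ in any interval of length }2^h\lambda.\tag{4}$$

**Definition 2 (Light Vector).** A vector $x'\ge0$ is *$\delta$-light* if, for every level $\lambda$ and every $t\in[T]$,

$$\sum_{f:\ \lambda_f=\lambda}x'_f\min\Big\{1,\frac\lambda{|t-t_f|}\Big\}\le\delta .$$

The minimum is read as $1$ when $t_f=t$.

**Lemma 2.** *From one sample of a template with marginals $x$, one can construct in polynomial time a random set $L$ of elements such that:*

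1. *the harm of $L$ to each of its members is at most $4$;*
2. *for every $\delta>0$, the restriction of $x$ to the elements with $\Pr[e\in L]<\delta/(2048\Lambda^2)$ is $\delta$-light.*

Once $\delta$ is fixed, we call the elements in part 2 *light* and all others *heavy*.

*Proof.* Choose $h\in\{0,\dots,\ell\}$ with probability $1/((h+1)\Lambda)$. Independently draw the template $S$, and mark each of its elements independently with probability

$$\theta_h=\frac{h+1}{32\cdot2^{h}} .$$

Let $S^*$ be the marked set. An element $g\in S^*$ is an *anchor* if

- no marked element lies in $[t_g-2^{h+1}\lambda_g,\ t_g)$, and
- $\lambda_gM_{S^*}(g)\le4\theta_h$.

An anchor $g$ *licenses* every element of level $\lambda_g$ with day in $(t_g-2^h\lambda_g,\ t_g]$, whether or not that element is in $S$. Let $L$ be the set of licensed elements.

**Part 1.** Let $g$ license $e$. By (3), the elements licensed by $g$ harm $e$ by at most $2$. Elements licensed by later anchors come after $t_g$ and do no harm.

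An earlier anchor $g'$ satisfies $t_g-t_{g'}>2^{h+1}\lambda_g$. So the elements it licenses precede $e$ by at least $(t_g-t_{g'})/2$. By (4), their mass is at most $6/(32\theta_h)$. All earlier anchors together therefore contribute at most

$$\frac6{32\theta_h}\cdot2\lambda_gM_{S^*}(g)\le\frac32 .$$

**Part 2.** For $g\in S$, let $N_h(g)$ count the elements of $S$ in $[t_g-2^{h+1}\lambda_g,t_g)$. An element $d$ days before $g$ contributes at most $4\lambda_g/d$ to $\sum_h2^{-h}N_h(g)$. By calmness,

$$\sum_{h\ge0}2^{-h}N_h(g)\le4 .$$

Call $g$ *good at $h$* if $\theta_hN_h(g)\le1/4$. If it is not, then $2^{-h}N_h(g)>8/(h+1)$. Consequently, for every $H$, each $g\in S$ is good at no fewer than half of the values $0,\dots,H$.

Given $S$ and $h$, a good element is an anchor with probability at least $\theta_h/2$. This is because, once it is marked, each of the two conditions fails with probability at most $1/4$.

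Put $z_h(g)=\Pr[g\in S\text{ and }g\text{ is good at }h]\le x_g$. Distinct anchors license disjoint sets, so

$$\Pr[e\in L]\ge\frac1{64\Lambda}\sum_{h=0}^{\ell}2^{-h}\sum_{\substack{g:\ \lambda_g=\lambda_e\\ t_e\le t_g<t_e+2^h\lambda_e}}z_h(g).$$

Let $F$ be the set of light elements of level $\lambda$ in a half-open interval of length $2^H\lambda$, where $0\le H\le\ell$. For $h\le H$, cut this interval into $2^{H-h}$ equal pieces. Sum $z_h(e)z_h(g)$ over the pairs $e,g\in F$ that lie in a common piece and have $t_e\le t_g$. By Cauchy–Schwarz, this sum is at least $z_h(F)^2/2^{H-h+1}$.

We also have $\sum_{h\le H}z_h(F)\ge(H+1)x(F)/2$. Using $x_e\ge z_h(e)$, and then Cauchy–Schwarz again,

$$\sum_{e\in F}x_e\Pr[e\in L]\ \ge\ \frac1{128\Lambda2^H}\sum_{h\le H}z_h(F)^2\ \ge\ \frac{(H+1)\,x(F)^2}{512\Lambda2^H}.$$

The left side is at most $\delta\,x(F)/(2048\Lambda^2)$. Hence

$$x(F)\le\frac{\delta\,2^H}{4\Lambda(H+1)} .$$

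Finally, group the light elements on each side of a day $t$ by their distance from $t$. Use the ranges $[0,\lambda)$ and $[2^{H-1}\lambda,2^H\lambda)$ for $1\le H\le\ell$. The sum in Definition 2 is at most

$$2\sum_{H=0}^{\ell}2^{1-H}\cdot\frac{\delta\,2^H}{4\Lambda(H+1)}=\delta.\qquad∎$$

### 4.2 A Linear Relaxation

To optimize over templates, we represent them as flows.

**Lemma 3.** *For each market one can build in polynomial time an acyclic digraph, with a source, a sink and some arcs labeled by triples, such that:*

1. *every lean subset of the market is the label set of a source–sink path;*
2. *the label set of every source–sink path is calm, and its adoption probabilities sum to at most $3$.*

*Proof.* Let $2^{\nu(n)}$ be the largest power of two dividing $n$. Define the *checkpoints*

$$\mathcal C(N)=\{n\in[N]:N-n<2^{\nu(n)+1}\}.$$

We use three properties. There is at most one checkpoint for each value of $\nu$. Next, $\mathcal C(N+1)\subseteq\mathcal C(N)\cup\{N+1\}$. Finally, for each $j\ge0$, the multiple $n$ of $2^j$ with $2^j\le N-n<2^{j+1}$ is either nonpositive or a checkpoint.

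A *history* up to day $t$ is a sequence of recommendation days $t_1<\dots<t_N\le t$. Its *summary* consists of $t$, $N$ and the relation

$$\{(n,\tau)\in\mathcal C(N)\times\mathcal C(t):t_n\le\tau\}.$$

This relation is a monotone staircase, so it has at most $2^{|\mathcal C(N)|+|\mathcal C(t)|}\le4T^2$ possible values. By the second property, the next summary is determined by the current one and by whether day $t+1$ is used.

We claim that two histories with the same summary have memories $M,M'$ on day $t+1$ with $M\le16M'$. Let $C(d)$ and $C'(d)$ count their recommendations in the last $d$ days, and suppose $C(d)\ge1$.

The third property gives a checkpoint $n$ with $C(d)/4\le N-n+1\le C(d)$; if $C(d)=1$, take $n=N$. It also gives $\tau$ with $d\le t-\tau\le4d$ that is either nonpositive or in $\mathcal C(t)$. Then $t_n>\tau$, and hence $t'_n>\tau$. This shows $C'(4d)\ge C(d)/4$. Thus

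$$M=\sum_{d\ge1}\frac{C(d)}{d(d+1)}\le4\sum_{d\ge1}\frac{C'(4d)}{d(d+1)}=4\sum_n\frac1{\lceil(t+1-t'_n)/4\rceil}\le16M'.$$

Generate all summaries day by day. Keep one representative history for each, and let $\widehat M$ be its memory on the next day. A node of the digraph is a summary together with a counter in $\{0,\dots,2T\}$.

From a node, an unlabeled arc skips the next day. A triple $e$ of the next day gives an arc labeled $e$, which adds $\lfloor Tq_e\rfloor$ to the counter. This arc exists if $\lambda_e\widehat M\le1/16$ and the counter stays in range. The source is the empty history with counter $0$, and all nodes of day $T$ lead to the sink.

Lean sets have $\lambda_eM\le1/256$, so they pass every test. Along any path, $\lambda_eM\le1$ and $\sum q_e\le2+T/T=3$. ∎

The relaxation maximizes $\sum_ew_ex_e$ over $x_e,y_{ui}\in[0,1]$, subject to the following constraints.

- **(L1)** In each market, $x_e$ is the total flow on arcs labeled $e$, for some unit source–sink flow.
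- **(L2)** $\sum_ix_{uit}\le1$ for all $u,t$.
- **(L3)** $x_{uit}\le y_{ui}$ and $\sum_uy_{ui}\le c_i$.
- **(L4)** $\sum_{f=(u,i,\tau)}x_f\,\bar a(f,e)\le4y_{ui}$ for every $e=(u,i,t)$.

A valid lean strategy is feasible, with $y_{ui}$ indicating whether $u$ is shown $i$. For (L4), use (3) and the bound on adoption probabilities. By Lemma 1, the optimum is at least $\mathrm{OPT}/(6k)$.

Fix an optimal solution $(x,y)$. A path decomposition gives, in each market, a template with marginals $x$ that we can sample. In particular, $\sum x_eq_e\le3$ in each market.

### 4.3 Rounding and Approximation Guarantees

A *plan* is a random pair $(X,Y)$, drawn independently for each market, with $0\le X_{uit}\le Y_{ui}\le1$ and the following properties.

- **(P1)** $\mathbb EX\le x$ and $\mathbb EY\le y$.
- **(P2)** In each market, $X$ sums to at most $1$ on each day.
- **(P3)** If $e=(u,i,t)$ has $X_e>0$, then $\sum_fX_f\bar a(f,e)\le7$ and $\sum_{f=(u,i,\tau)}X_f\bar a(f,e)\le4Y_{ui}$.

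The *value* of the plan is $\sum_ew_e\mathbb EX_e$.

*Proof of Theorem 2.* We first turn any plan into a valid strategy that earns a constant fraction of its value.

Let $\gamma=10^{-4}$. Independently *open* each pair $(u,i)$ with probability $\gamma Y_{ui}$. Independently *propose* each triple of an open pair with probability $\gamma X_{uit}/Y_{ui}$. Keep a proposed triple $(u,i,t)$ unless $u$ has another proposal on day $t$, or item $i$ has more than $c_i$ open pairs. The result is valid.

Condition on the plan in the market of $e$, and on $e$ being proposed. The first reason for rejection has probability at most $2\gamma^2$, by (P1), (P2) and (L2). The second has probability at most $\gamma$, by (P1), (L3) and Markov's inequality. By (P3), the expected sum of $\bar a(f,e)$ over proposed $f$ is at most $7\gamma^2+4\gamma$. By (2), $e$ earns at least $w_e/2$ in conditional expectation. So the expected revenue is at least $\gamma^2/2$ times the value.

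Now set $K=\lceil\sqrt\ell/\Lambda\rceil$ and $\delta=1/K$. Call a pair $(u,i)$, and its triples, *popular* if $y_{ui}\ge1/K$. We give three plans. Unspecified coordinates are zero.

**Plan 1: popular triples.** Sample the template $S$. Put $Y_{ui}=1/K$ on popular pairs, and $X_e=1/K$ on the popular triples of $S$. Property (P3) holds because $\sum_{f\in S}\bar a(f,e)\le4$ for $e\in S$. Each popular triple has $\mathbb EX_e=x_e/K$.

**Plan 2: heavy triples.** Draw $L$ from Lemma 2. Put $Y=y$, and $X_e=x_e$ for $e\in L$. Property (P3) follows from Lemma 2, the bound $\sum x_eq_e\le3$ and (L4). Each heavy triple has $\mathbb EX_e\ge x_e/(2048K\Lambda^2)$.

**Plan 3: the rest.** By linear programming, find a vector $0\le x'\le x$ that maximizes $\sum w_ex'_e$ among those that are $\delta$-light in each market and vanish on popular triples. By Lemma 2, the restriction of $x$ to the light unpopular triples is one such vector.

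Within a market, let $Q_\lambda=\sum_{\lambda_e=\lambda}x_eq_e$ and

$$B_\lambda=\frac1{1/K+Q_\lambda}\le K .$$

Choose at most one level, taking $\lambda$ with probability $1/(B_\lambda(\ell/K+3))$. These probabilities sum to at most $1$. On the unpopular pairs of the chosen level, put $X=B_\lambda x'$ and $Y=B_\lambda y$.

Unpopularity gives $Y\le1$. Lightness gives (P2), and $\sum_fX_fa(f,e)\le1$ for $e$ of the chosen level. Also $\sum_fX_fq_f\le B_\lambda Q_\lambda\le1$. Together with (L4), this gives (P3). Finally, $\mathbb EX=x'/(\ell/K+3)$ and $\mathbb EY\le y$.

The values $V_1,V_2,V_3$ of the three plans satisfy

$$\sum_ew_ex_e\le KV_1+2048K\Lambda^2V_2+(\ell/K+3)V_3 .$$

Each coefficient is $O(\sqrt\ell\,\Lambda)$. Running one of the three plans at random proves the theorem. ∎

## 5. Extension to Random Prices

Suppose now that day $t$ has a random *outcome* $\omega_t$, which fixes all prices and adoption probabilities of that day. Outcomes of different days are independent and have known finite distributions. Arbitrary correlation within a day is allowed.

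An *online policy* chooses the recommendations of day $t$ after seeing $\omega_1,\dots,\omega_t$. As in [1], it does not observe purchases, and its revenue is given by (1). The *prophet* sees all outcomes in advance and earns $\mathbb E\,\mathrm{OPT}$.

**Theorem 3.**

1. *For every $k$ and $T$ there is a one-user instance on which every online policy earns at most an $O(\sqrt{\log\log T/\log T})$ fraction of $\mathbb E\,\mathrm{OPT}$.*
2. *Let $0<\eta\le1$. If $c_i\ge\eta|U|$ for all items, then some online policy has expected revenue*
$$\Omega\!\left(\frac{\eta\;\mathbb E\,\mathrm{OPT}}{k\sqrt{\log T}\,(\log\log T)^3}\right).$$

Part 2 makes no claim about running time. Example 2 below shows that it needs some condition on capacities.

### 5.1 Lower Bound

*Proof of Theorem 3, part 1.* Take a complete $d^2$-ary tree whose leaves have height $1$ and whose root has height $d$. Let $N$ be its number of nodes. The weight of a node is the fraction of leaves below it.

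Each node of height $j$ has a *block* of $D_j$ days, the last of which is its own day. We set $D_1=1$. A block of height $j+1$ consists of the blocks of the children, each preceded by $NdD_j$ empty days, and then the node's own day. Thus $\log D_d=O(d^2\log d)$, and the construction fits in $T$ days with $d=\Theta(\sqrt{\log T/\log\log T})$.

There is one class, with one item for each height $j$. This item has saturation factor $2^{-dD_j}$. Each node is independently *active* with probability $1/d$. On the day of an active node of weight $w$, the item of its height has price $Tw$ and adoption probability $1/T$. If the node is inactive, the price is doubled and the probability is zero. All other adoption probabilities are zero.

The prophet can recommend at every active node that has no active ancestor. These nodes have expected total weight $1-(1-1/d)^d\ge1/2$. At height $j$ the memory is at most $N/(NdD_j)$, so saturation leaves a factor of at least $1/2$. Competition leaves at least $1/3$. Hence $\mathbb E\,\mathrm{OPT}\ge1/12$.

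Now consider an online policy. Call a recommendation at a node *clean* if nothing was recommended earlier in that node's block. Any other recommendation is multiplied by at most $2^{-d}$. The expected total active weight is $1$, so unclean recommendations earn at most $2^{-d}$.

Let $V_j$ be the largest expected clean weight obtainable in a block of height $j$, divided by the weight of its node. Then $V_1=1/d$. For $j>1$, two cases arise.

*Case 1: the policy leaves all child blocks untouched.* It then gets at most $1/d$ in conditional expectation.

*Case 2: it touches some child block.* The first such block yields at most $d^{-2}$, since clean nodes form an antichain. By independence, the later child blocks together yield at most $V_{j-1}$ in conditional expectation. The node itself is no longer clean.

Hence $V_j\le\max\{1/d,\ V_{j-1}+d^{-2}\}$, which gives $V_d\le2/d$. The policy earns at most $3/d$. ∎

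**Example 2 (Small Capacities).** This adapts an example of Babaioff, Immorlica and Kleinberg [18]. Take one item with capacity $1$ and $\beta=1$. There are $s^s$ users, each interested only on $s$ days of her own. Each day is active with probability $1/s$, and then has weight $1$ and adoption probability $1/T$.

With probability at least $1/2$, some user has all her days active. So the prophet earns $\Omega(s)$. An online policy commits to a user with its first recommendation and earns at most $2$. Here $T=s^{s+1}$, and the gap is $\Omega(\log T/\log\log T)$.

### 5.2 Upper Bound

Plan 1 follows a sampled template exactly. An online policy cannot do so, because the sampled outcomes need not occur. To replace that plan we need one more lemma.

**Lemma 4.** *For any template, a set of mass at most $N$, where $N\ge2$, can be partitioned into $O(\log N)$ groups. Each group harms each of its own members by at most $12$.*

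*Proof.* Fix a set $F$, and let $S$ be the template. Calmness gives $\sum_{f,e\in S\cap F}a(f,e)\le|S\cap F|$. Hence

$$S'=\Big\{f\in S\cap F:\sum_{e\in S\cap F}a(f,e)\le2\Big\}$$

contains at least half of $S\cap F$.

Every element $f$, in $S$ or not, satisfies $\sum_{e\in S'}a(f,e)\le3$. Indeed, the first $g\in S'$ after day $t_f$ contributes at most $1$, and each later $e$ has $a(f,e)\le a(g,e)$.

The marginals $x'\le x$ of $S'$ therefore satisfy

$$x'(F)\ge x(F)/2,\qquad\sum_ex'_e\sum_{f\in F}x_fa(f,e)\le3x(F).$$

By Markov's inequality, the members of $F$ that $F$ harms by at most $12$ have mass at least $x(F)/4$. Remove them as one group and repeat. When the remaining mass is at most $1$, the remainder forms the last group. ∎

*Proof of Theorem 3, part 2.* For each item $i$, choose in advance a uniformly random set of $\min\{c_i,|U|\}$ users, and discard its triples for all other users. Each of the prophet's triples survives with probability at least $\eta$, and its term does not decrease. So, at the cost of a factor $\eta$, we may ignore capacities and treat each user separately.

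Fix a user. Let $S$ be the lean subset of the prophet's strategy given by Lemma 1. An element is now $e=(i,t,o)$, where $o$ is an outcome of day $t$. It has the weight and adoption probability that $o$ prescribes, and it *occurs* if $\omega_t=o$. Write $\pi_{t,o}=\Pr[\omega_t=o]$.

In each market, $S$ is a template that consists of occurring elements. Its marginals satisfy $\sum x_eq_e\le2$. Over all markets, $\sum_ix_{(i,t,o)}\le\pi_{t,o}$.

**Online plans.** An *online plan* is a random vector $X\ge0$, drawn independently for each market and independently of the outcomes, with the following properties.

- **(O1)** $\mathbb EX\le x$.
- **(O2)** In each market, $\sum_iX_{(i,t,o)}\le\pi_{t,o}$ for all $t,o$.
- **(O3)** If $X_e>0$, then $\sum_fX_f\bar a(f,e)\le18$.

Let $\gamma=10^{-5}$. On seeing $\omega_t=o$, propose each $(i,t,o)$ independently with probability $\gamma X_{(i,t,o)}/\pi_{t,o}$. Recommend a proposed element if it is the only proposal of the day.

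Condition on the plan in the market of $e$, and on $e$ being proposed. Another proposal on that day has probability at most $2\gamma$. By independence of days, an earlier $f\sim e$ is proposed with probability $\gamma X_f$. By (2), the policy earns at least $(\gamma/2)\sum_ew_e\mathbb EX_e$.

It therefore suffices to find an online plan with $\mathbb EX_e=\Omega(x_e/(\sqrt\ell\Lambda^3))$ for every $e$. We work in one market from now on.

**Splitting the template.** Let $\rho$ be the power of two in $[\sqrt\ell,2\sqrt\ell)$. For each $(t,o)$, lay out its elements as consecutive intervals $J_e\subseteq(0,1]$ of lengths $x_e/\pi_{t,o}$. Start from $0$ and proceed in order of decreasing level. Whenever $e\in S$, draw $\zeta_{t_e}$ uniformly from $J_e$. We have

$$x=x^0+\sum_{K=2,4,\dots,\rho}x^K,$$

where

$$x^0_e=\pi_{t,o}\,|J_e\cap(0,1/\rho]|,\qquad x^K_e=\pi_{t,o}\,|J_e\cap(1/K,2/K]| .$$

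The vector $x^0$ gives the marginals of the template $S_0=\{e\in S:\zeta_{t_e}\le1/\rho\}$.

For each $K\in\{2,4,\dots,\rho\}$ we form a template on new elements. For every $(t,o)$ whose intervals cover the point $1/K$, create one *bundle*, which occurs when $\omega_t=o$. Its level is that of the element covering $1/K$. Its adoption probability is $(K/\pi_{t,o})\sum_ix^K_{(i,t,o)}q_{(i,t,o)}$.

Let $S_K$ consist of the bundles $(t,\omega_t)$ with $\zeta_t\le1/K$. It arises from $S$ by deleting elements and lowering levels, so it is calm. The marginal of bundle $(t,o)$ is exactly $\pi_{t,o}/K$. The adoption probabilities in $S_K$ have expected sum at most $2$.

An online plan for the bundles converts into one for the original elements. Give $e=(i,t,o)$ the share $Kx_e^K/\pi_{t,o}$ of its bundle. The shares sum to at most $1$, and they go only to elements whose level is at most that of the bundle. Hence (O1)–(O3) are preserved.

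Say that a plan *serves an element with loss $\Gamma$* if its expected coordinate is at least $1/\Gamma$ times the element's marginal. For each of the $O(\Lambda)$ templates above, we give at most three plans, such that every element is served by one of them with loss $O(\sqrt\ell\Lambda^2)$. A uniformly random choice among all these plans then completes the proof.

Below, $x$ denotes the marginals of the template under discussion. We apply Lemma 2 to that template with $\delta=1/\rho$.

**Heavy elements.** Put $X=x$ on $L$. The loss is $2048\rho\Lambda^2$.

**Light elements of $S_0$.** Proceed as in Plan 3 with $K=\rho$, taking $x'$ to be the restriction of $x$ to the light elements. Amplification by at most $\rho$ respects (O2), because each $(t,o)$ has mass at most $\pi_{t,o}/\rho$. The loss is $\ell/\rho+3$.

It remains to treat the light bundles of $S_K$. Put

$$s=\rho/K,\qquad\sigma=s+\lceil\log(\rho\ell)\rceil .$$

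Call a bundle $e$ *crowded* if its level has mass at least $1$ in $[t_e,t_e+2^\sigma\lambda_e)$. Call it *sparse* if it is light and not crowded.

**Crowded bundles.** Take the shortest run of days that starts at $t_e$ and in which level $\lambda_e$ has mass at least $1$. Let $W_e$ be the set of bundles of that level in the run. A single day has mass at most $1$, so $1\le x(W_e)\le2$.

Let $Z=|S_K\cap W_e|$, and let $Z'\ge Z$ count the bundles of $W_e$ that occur. Since days are independent, $Z'$ is a sum of independent indicators. Its mean and variance are at most $2K$. Using $(z-K)^+\le z^2/(4K)$ with $z=Z'-\mathbb EZ'$, we get

$$1\le\mathbb EZ\le3K\Pr[Z\ge1]+\mathbb E(Z'-3K)^+\le3K\Pr[Z\ge1]+\tfrac12 .$$

Thus $S_K$ meets $W_e$ with probability at least $1/(6K)$.

Draw a fresh copy $g_1,g_2,\dots$ of $S_K$, listed in time order. Assign each crowded $e$ to some $g_n\in W_e$, if there is one. The bundles assigned to one $g_n$ all lie in $W_e$ for the earliest such $e$, so their mass is at most $2$. By calmness,

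$$t_{g_n}-t_{g_{n'}}\ge(n-n')\lambda_{g_n}\qquad(n'<n).\tag{5}$$

Cut the list into pieces of $2^{\sigma+1}$ consecutive members, and keep the odd or the even pieces at random. The bundles assigned to one piece have mass at most $2^{\sigma+2}$. In each kept piece, select a random one of the $O(\sigma)$ groups given by Lemma 4. Put $X=x$ on the selected bundles.

Let $e$ be selected and assigned to $g$. Its own group harms it by at most $12$. Now let $g'$ belong to another kept piece.

- If $g'$ is later than $g$, then by (5) its assigned bundles come after $t_g$. They do no harm.
- If $g'$ is earlier, then (5) gives $t_g-t_{g'}\ge2^{\sigma+1}\lambda_g$. So its assigned bundles precede $e$ by at least $(t_g-t_{g'})/2$.

The other pieces therefore contribute at most $2\cdot2\lambda_gM_{S_K}(g)\le4$. Adoption probabilities add at most $2$, which gives (O3). The loss is $O(K\sigma)=O(\rho\Lambda)$.

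**Sparse bundles.** Divide the levels into at most $2\ell/s$ *bands*, each of at most $s$ consecutive powers of two. Fix a band with top level $\lambda^*$, and put $\mu=Kx$ on its sparse bundles. Cut time into half-open cells of length $D=\rho\ell\lambda^*$.

Every level $\lambda$ of the band has $D\le2^\sigma\lambda$. Its sparse bundles in a cell have mass below $1$, since the earliest of them is not crowded. So each cell has $\mu$-mass at most $Ks=\rho$.

By lightness, $\sum_e\mu_ea(f,e)\le Ks/\rho=1$ for every $f$. Hence, in any set $F$, at least half of the $\mu$-mass lies on elements $e$ with $\sum_{f\in F}\mu_fa(f,e)\le2$. Repeated removal, as in Lemma 4, splits each cell into $O(\log\rho)$ groups with internal $\mu$-harm at most $2$.

Keep the odd or the even cells at random, and select a random group in each kept cell. The $i$-th previous nonempty kept cell is at least $iD$ days away. So the other kept cells add $\mu$-harm at most

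$$\sum_{i\le T}\frac{\rho\lambda^*}{iD}\le\frac{1+\ln T}{\ell}\le1 .$$

Finally, let $Q=\sum x_eq_e$ over the band, and let $B=1/(1/K+Q)\le K$. Choose at most one band, each with probability $1/(B(2\ell/\rho+2))$. These probabilities sum to at most $1$. Put $X=Bx$ on the selected bundles of the chosen band.

Then $\mathbb EX\le x$, and $X\le\mu$ gives (O2). The harm is at most $3$ and $\sum_fX_fq_f\le1$, which gives (O3). The loss is $O((\ell/\rho)\log\rho)$.

All four losses are $O(\sqrt\ell\Lambda^2)$, as required. ∎

## 6. Conclusions and Future Work

For a fixed display limit, the best polynomial-time approximation ratio for RevMax is $\sqrt{\log T}$ up to powers of $\log\log T$, unless NP has efficient randomized algorithms. With independent daily prices and ample capacities, the worst-case value of knowing future prices has the same order. These results are asymptotic. Our constants are large, and the hard instances use long horizons and very small saturation factors.

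Several questions remain. We have not determined the exact powers of $\log\log T$, or the right dependence on a growing display limit. The online policy is built from the prophet's distribution, and a polynomial-time construction would be of interest. For small capacities, Example 2 shows that foresight can be worth more, and its exact value there is open.
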